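# Self-Arrest of Collective Self-Reinforcement: Where Policy Collapse Stops in a Mean-Field Model of Unsupervised RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model rewarded for agreeing with its own majority vote can collapse onto one answer. Ding (2026) traced the onset of collapse to a parameter that all training problems share. We ask where the collapse stops.

We answer this for the noise-free equations of Ding's binary-answer model, with $N$ problems and coupling $\lambda$. The initial logits follow a smooth density $\rho$ of width $L\to\infty$, with tails no lighter than exponential. Collapse is then a front that flips problems in order of confidence, and per-problem sharpening brakes it. One local quantity governs the front, $\Theta=(A^2/D)\,\lambda^2N\rho'^2/\rho$, where $A$ and $D$ are integrals of the single-problem drift.

For $\lambda^2N$ of order $L^3$, we prove that the front does not start if $\Theta<4$ at the initial decision boundary, and that it starts if $\Theta\ge5$ there. It then stops permanently, to within $o(L)$, where $\Theta$ first reaches 4, provided $\Theta$ crosses that level. Starting values in $[4,5)$ are left open.

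Suppose instead that $\lambda^2N\gg L^3$ and that the density decreases from the boundary into an exponential tail of scale $L$. For groups of three samples, the number of problems that keep the losing answer is then asymptotic to $2L^3/(15\lambda^2)$, independently of $N$.

The theory covers REINFORCE and GRPO with any fixed group size of at least three. The logits may be placed at quantiles, with $\lambda^2=o(L)$, or drawn independently, with $\lambda^2\ln N\to0$.

## 1 Introduction

Label-free reinforcement learning with verifiable rewards (RLVR) replaces the reference answer of a problem by the majority of the model's own samples (Zuo et al., 2025). Such training can collapse, so that unrelated problems receive the same answer (Shafayat et al., 2025). Large training sets are more vulnerable than small ones (He et al., 2026).

Ding (2026) explained the role of dataset size with a model in which $N$ binary problems share one parameter. In a balanced population, a shared bias grows while the problems are undecided. Above a critical size it grows enough to flip answers. If all problems are equally confident, the losing side flips as a block, so the onset also settles the outcome.

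With many levels of confidence, onset and outcome are separate questions. The bias flips the most doubtful problems first. To continue, it must overturn ever more confident ones, each of which is being trained to resist. *Does it overturn them all, and if not, where does it stop?* Linear stability at the initial state cannot decide this.

**This paper.** We study the full nonlinear, noise-free dynamics of Ding's model for all training times. We work in the limit of a smooth distribution of initial logits with large width $L$, under the assumptions of Section 4.1. Our contributions are:

- **Mechanism.** The slope of the logit density drives the decision boundary. Sharpening exerts a friction that grows as the boundary slows down (Section 4.2).
- **A stopping law.** Once the boundary has started, it stops where the Fisher information density of the logits, multiplied by $\lambda^2N$, first falls through an explicit constant. The constant is $2/15$ for groups of three (Theorem 1).
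- **A critical dataset size.** If the density has nonzero slope at the initial boundary, collapse needs no noise seed. It sets in at $N\asymp L^3/\lambda^2$, and we locate the onset within a factor of $5/4$.
- **Survivors.** For a decreasing, exponential tail, the number of problems that resist far above the onset is asymptotically independent of $N$. For logistic logits we obtain the final order parameter in closed form (Section 5.1).
- **Group size.** In this limit, very large groups raise the stopping constant only by a factor of about $2.6$ under REINFORCE, and they *lower* it under GRPO (Section 5.2).

Section 3 extracts two constants from the single-problem drift. Section 4 states the collective theory, Section 5 evaluates it, and Section 6 discusses its scope. All proofs are in Appendix A.

## 2 Related Work

**Collapse in label-free RL.** The model, its drift and its mean-field equations are due to Ding (2026). That paper predicts the onset in balanced populations, including heterogeneous ones, and observes partial collapse in simulations. Ye et al. (2026) argue that a globally collapsed policy is attracting. Hwang et al. (2026) compute which answer a question locks into near a tie, and they include a correction for shared parameters. Hwang and Hwang (2026) find the exploration strength that keeps one problem from collapsing. To our knowledge, no earlier result determines how far a collective collapse extends.

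**Low-density separation.** It is classical that confidence objectives move a decision boundary toward low data density (Grandvalet and Bengio, 2004; Chapelle and Zien, 2005). Our driving force is this effect. Nielen et al. (2026) observe that skewed initial predictions precede collapse under entropy minimization. The friction due to problem-specific parameters, which stops the boundary while it is still on the slope, is what we add.

**Self-trapping and equations with memory.** Our boundary resembles a particle attracted to its own trail. Such particles appear in self-interacting diffusions (Durrett and Rogers, 1992; Cranston and Le Jan, 1995) and in chemotaxis (Tsori and de Gennes, 2004). Appendix A.3 adapts the energy and Tauberian methods for Volterra equations with positive definite kernels (Levin and Nohel, 1964; Staffans, 1976). The dissipation inequality in Section 4.4 is a standard device for gradient flows (Ambrosio et al., 2005).

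## 3 The Single-Problem Drift

A problem with logit $z$ gives the answer $+$ with probability $p=\sigma(z)=1/(1+e^{-z})$, and the answer $-$ with probability $q=1-p$. The learner draws $K$ answers and rewards those that agree with the majority, breaking ties at random. The mean policy gradient on the logit is the drift $F(z)$.

We call $F$ a *sharpening drift* if:

- $F=-U'$, where $U$ is a polynomial in $pq$ without constant term;
- $F(z)>0$ for $z>0$, and $F'(0)>0$.

For every $K\ge3$, this includes REINFORCE, the group-mean baseline and GRPO (Shao et al., 2024), as shown in Appendix A.1.

The function $U$ is even, positive and decreasing in $|z|$. It is $O(e^{-|z|})$, as is each of its derivatives. The lowest power of $pq$ dominates at infinity, so there are constants $z_0$ and $C_\epsilon$ such that

$$F'(z)<0\ \text{ for }|z|\ge z_0,\qquad U+|F'|\le C_\epsilon|F|\ \text{ for }|z|\ge\epsilon>0. \tag{1}$$

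The stopping law depends on $F$ only through

$$A=\int_{\mathbb R}U\,dz=\int_{\mathbb R}zF\,dz,\qquad D=\int_{\mathbb R}F^2\,dz. \tag{2}$$

For REINFORCE with $K=3$ we have $F=pq(2p-1)$ and $U=pq$. Substituting $dp=pq\,dz$ gives $A=1$ and $D=1/30$. The other two estimators multiply this drift by a constant (Ding, 2026), which leaves $D/A^2$ unchanged.

## 4 Collective Theory

### 4.1 A many-problem model with broad confidence

In Ding's model each logit is $z_i=u_i+\lambda v$, where $u_i$ is private and $v$ is shared. Let $t$ be the number of updates multiplied by the step size and divided by $N$. The mean-field equations are then

$$\dot z_i=F(z_i)+h(t),\qquad h=\lambda^2\sum_{j=1}^NF(z_j). \tag{3}$$

We label each problem by its initial *margin* for the answer $-$, namely $\alpha_i=-z_i(0)$.

**The population.** Fix a *profile* $f$, meaning a positive $C^2$ probability density with $|f'|,|f''|\le C_0f$. Logistic and Student densities qualify, as do finite mixtures of them. The margins have density $\rho(\alpha)=L^{-1}f(\alpha/L)$ and are placed in one of two ways:

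- **(Q)** $\alpha_i$ is the $(i-\frac12)/N$ quantile of $\rho$, and $\lambda^2=o(L)$.
- **(R)** The $\alpha_i$ are independent draws from $\rho$, $N\ge2$, and $\lambda^2\ln N\to0$.

We let $L\to\infty$, and both $N$ and $\lambda$ may depend on $L$. Lowering the sampling temperature widens the logits in this way. An exponential tail in the logit is a power-law tail in the probability of an answer, the form that Schaeffer et al. (2025) report for success probabilities of language models. We write

$$x=\frac{\lambda^2N}{L^3},\qquad \mu=\lambda^2\sum_i\delta_{\alpha_i},\qquad m(\alpha)=\lambda^2N\rho(\alpha)=xL^2f(\alpha/L).$$

**The decision boundary.** For every real $\alpha$, let $z(\alpha,t)$ solve $\dot z=F(z)+h(t)$ from $z=-\alpha$. Let $w(t)=\int_0^th$ be the shared shift. Then

$$z=w-\alpha+\xi,\qquad \xi=\int_0^tF(z)\,dt',\qquad J:=-\partial_\alpha z=\exp\int_0^tF'(z)\,dt'. \tag{4}$$

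Here $\xi$ is the sharpening that a problem has received. Since $J>0$, problems never change order. There is a unique *boundary* $b(t)$ with $z(b(t),t)=0$, and problem $i$ prefers $+$ exactly when $\alpha_i<b(t)$. Initially $b(0)=0$.

### 4.2 A balance between drive and friction

We begin with a heuristic, on which the proofs do not rely. Suppose the shift moves at a large, steady speed $h$. Without sharpening, the force on it would be

$$\int F(w-\alpha)\,m(\alpha)\,d\alpha\approx P(w),\qquad P:=-Am'.$$

A problem that has been carried from far below to the logit $z$ has received the sharpening $\xi\approx h^{-1}\int_{-\infty}^zF=-U(z)/h$. This changes the force by $m\int F'\xi\,dz=-Dm/h$. The speed must therefore solve

$$h=P-\frac{Dm}{h}. \tag{5}$$

A slower front gives each problem more time to resist. Equation (5) has a real solution only if $P^2\ge4Dm$, which leads us to define

$$\Theta(y)=\frac{P(Ly)^2}{D\,m(Ly)}=\frac{A^2}{D}\,x\,\frac{f'(y)^2}{f(y)}. \tag{6}$$

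Equivalently, $\Theta=(A^2/D)\lambda^2N\rho'^2/\rho$. The ratio $\rho'^2/\rho$ is the integrand of the Fisher information of $\rho$.

### 4.3 The stopping law

**Theorem 1 (Stopping law).** *Fix a sharpening drift $F$, a profile $f$ and $\varepsilon>0$, and place the margins by (Q) or (R). The following hold for all large $L$, under (R) with probability tending to one. In (a) and (b), $x$ tends to a limit in $(0,\infty)$, and $\Theta$ is evaluated at this limit.*

*(a) **No collapse.** If $\Theta(0)<4$, then $|b(t)|\le\varepsilon L$ for all $t\ge0$.*

*(b) **Arrested collapse.** Suppose that $f'(0)<0$ and $\Theta(0)\ge5$. Put*

$$y^\star=\inf\{y>0:\Theta(y)\le4\},\qquad y^{\star\star}=\inf\{y>0:\Theta(y)<4\}.$$

*Then $0<y^\star\le y^{\star\star}<\infty$, and for all sufficiently large $t$,*

$$y^\star-\varepsilon\le b(t)/L\le y^{\star\star}+\varepsilon .$$

*(c) **Survivors.** Let $x\to\infty$. Suppose that $f'<0$ on $[0,\infty)$ and that $f'(y)/f(y)\to-1$ as $y\to\infty$. Then the number $n(t)$ of problems with $z_i(t)<0$ satisfies, for all sufficiently large $t$,*

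$$\Big|\frac{\lambda^2n(t)}{L^3}-\frac{4D}{A^2}\Big|\le\varepsilon .$$

The case $f'(0)>0$ follows by exchanging the two answers. In (b), $y^\star=y^{\star\star}$ unless $\Theta$ reaches 4 without crossing it. In (c) under (Q), there is no upper limit on the growth of $N$.

For $K=3$, the stopping point solves

$$\boxed{\ \lambda^2N\,\frac{\rho'(b)^2}{\rho(b)}=\frac{2}{15}\ }$$

When $f'(0)\ne0$, parts (a) and (b) place the critical size asymptotically between 4 and 5 times

$$\frac{D}{A^2}\,\frac{\rho(0)}{\lambda^2\rho'(0)^2}\ \asymp\ \frac{L^3}{\lambda^2}.$$

### 4.4 Advance and arrest

The theorem combines two propositions. Both assume the setting of Section 4.1, and $\delta>0$ is fixed in each.

**Proposition 2 (Advance).** *Let $\alpha_1=\alpha_1(L)>0$. Suppose that $\liminf_{L\to\infty}\Theta(0)\ge5$, and that $-m'(\alpha)\ge\delta m(\alpha)/L$ and $\Theta(\alpha/L)\ge4+\delta$ on $[0,\alpha_1]$. Then for large $L$ the shift reaches $\alpha_1$ at a finite time $t_1$. At that time $\sup_\alpha(|\xi|+|\ln J|)=O(1/L)$.*

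The friction has memory, so the true speed obeys a nonlinear Volterra equation in place of (5). We show that its solution cannot leave the fast branch of (5) before that branch disappears.

**Proposition 3 (Arrest).** *Suppose that at some time $t_1$ we have $w=\alpha_1$, $m(\alpha_1)\asymp L^2$ and $\sup_\alpha(|\xi|+|\ln J|)=o(1)$. Let $I_-\subset(-\infty,\alpha_1]$ and $I_+\subset[\alpha_1,\infty)$ be closed intervals of length $\delta L$ within distance $O(L)$ of $\alpha_1$. Suppose that*

$$\pm P\le(2-\delta)\sqrt{Dm}\quad\text{on }I_\pm .$$

*Then for large $L$, $\ \min I_-\le b(t)\le\max I_+$ for all $t\ge t_1$.*

This proposition has to exclude every kind of motion, including reversals and restarts after long pauses. Its proof uses the energy $E=\int U(z)\,d\mu$. By (3), and since $\dot w=h$,

$$-\dot E=h^2+\int F(z)^2\,d\mu\ \ge\ 2|\dot w|\Big(\int F(z)^2\,d\mu\Big)^{1/2}. \tag{7}$$

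Among problems that have barely been sharpened, a unit of progress releases the energy $P$ and costs at least $2\sqrt{Dm}$. This is where the constant 4 comes from.

## 5 Consequences for the Solvable Model

### 5.1 A closed form for the final state

Take $K=3$ and logistic margins, $f(y)=\sigma'(y+y_0)$ with $y_0>0$. Let $\Phi=|\langle\operatorname{sign}z_i\rangle|$ be Ding's order parameter. A boundary at $Ly$ gives $\Phi\to\tanh\frac{y+y_0}{2}$, with initial value $\Phi_0=\tanh(y_0/2)$.

In this variable $f=(1-\Phi^2)/4$ and $f'/f=-\Phi$, so $\Theta=\frac{15}{2}x\,\Phi^2(1-\Phi^2)$. Parts (a) and (b) of Theorem 1 give the limiting final value of $\Phi$:

$$\Phi_\infty=\begin{cases}\Phi_0, & x\,\Phi_0^2(1-\Phi_0^2)<\frac{8}{15},\\[6pt] \Big[\frac12+\frac12\sqrt{1-\frac{32}{15x}}\,\Big]^{1/2}, & x\,\Phi_0^2(1-\Phi_0^2)\ge\frac23 .\end{cases} \tag{8}$$

For example, an initial 60:40 split is preserved for $x\le13.8$. At $x=17.4$ it ends at about 99.2:0.8. Increasing $x$ further shrinks the surviving fraction like $2/(15x)$, and by part (c) the surviving *number* levels off at $2L^3/(15\lambda^2)$.

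For a general profile, $\Theta$ vanishes wherever $f'$ does. In case (b) the boundary therefore stops strictly before the first valley of the density.

### 5.2 Group size and estimator

The constant $4D/A^2$ sets both the scale of the critical size and the number of survivors. Its limits below are taken after $L\to\infty$ and are derived in Appendix A.1. Here $\mathsf G\approx0.916$ is Catalan's constant.

| Estimator | $K=3$ | $K\to\infty$ |
|---|---|---|
| REINFORCE | $2/15\approx0.133$ | $1/(6\ln^22)\approx0.347$ |
| GRPO | $2/15\approx0.133$ | $1/(16\,\mathsf G^2)\approx0.074$ |

Since $\frac54\times0.075<0.133$, the GRPO comparison holds despite the gap between 4 and 5. For every profile with $f'(0)\neq0$, there are dataset sizes at which GRPO with a sufficiently large fixed group collapses and GRPO with groups of three does not. Ding found the opposite ordering for equally confident problems.

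The reversal comes from the tails of the drift. With large groups, GRPO keeps pushing on confident problems, and this increases $A^2$ more than $D$.

## 6 Discussion

**Why collapse stops.** The drive is proportional to the slope of the density, whereas the least cost of moving is proportional to its square root. In an exponential tail the slope decays faster, so the cost eventually prevails. Adding problems moves this point further out and leaves the same number of problems beyond it.

**Practical implications.** In this model the extent of a collapse can be read from the initial histogram of logits. The relevant feature is its slope, so high average confidence does not certify safety. The survivors are the problems that were initially most confident in the losing answer, whether or not that answer is correct.

**Limitations.** We do not decide what happens for $4\le\Theta(0)<5$, and we do not claim that 5 is optimal. The results are asymptotic in $L$, and their accuracy at moderate widths has not been tested numerically. They concern the noise-free equations with two answers and one fixed shared direction. Sampled training at a fixed step size, Gaussian tails and Ding's protective coupling are not covered. For a symmetric profile, part (a) applies at every finite $x$, and we do not treat its noise-seeded collapse at larger sizes.

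**Conclusion.** For broad populations in Ding's model, collapse is a front that brakes itself. The local Fisher information of the initial logits determines where it stops.

## A Derivations

The constants $c,C>0$ may depend on $F$, $f$ and the constants in the hypotheses. They do not depend on $L$, $N$ or $\lambda$.

### A.1 Majority-vote drifts

For REINFORCE, exchangeability gives $F=pq\,[\psi(p)-\psi(q)]$. Here $\psi(p)$ is the probability that $+$ wins the vote, given that the first sample is $+$. It is a polynomial with $\psi'>0$ on $(0,1)$.

For the other two estimators, a group with $k$ answers $+$ contributes $c_k$, with the sign of the majority. The value is $c_k=k(K-k)/K^2$ for the mean baseline and the square root of this for GRPO. Hence

$$F=\sum_{K/2<k<K}\binom Kk c_k\,\big(p^kq^{K-k}-p^{K-k}q^k\big).$$

In each case $F>0$ for $z>0$ and $F'(0)>0$. Moreover, $F$ is a polynomial in $p$ that vanishes at $p=0,1$ and changes sign under $p\leftrightarrow q$. It is therefore a combination of the functions $j(2p-1)(pq)^j=-\partial_z(pq)^j$ with $j\ge1$, so it is a sharpening drift.

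As $K\to\infty$, the REINFORCE drift tends to $pq\operatorname{sign}z$ and is bounded in modulus by $pq$. The GRPO drift tends to $\sqrt{pq}\operatorname{sign}z$ and is bounded in modulus by $\sqrt{pq}$, by Jensen's inequality. Dominated convergence gives $(A,D)\to(2\ln2,\frac16)$ and $(A,D)\to(8\mathsf G,1)$ respectively. The second limit uses $\int_0^\infty s\operatorname{sech}s\,ds=2\mathsf G$.

### A.2 From problems to densities

The assumptions on $f$ give $|m'|\le C_0m/L$, $|m''|\le C_0m/L^2$ and $m(\alpha+y)\le m(\alpha)e^{C_0|y|/L}$. Write $m(I)=\int_Im$. We claim that there is a sequence $\epsilon_L\to0$ such that every interval $I$ satisfies

$$|\mu(I)-m(I)|\le\epsilon_L\big(L+m(I)/L\big). \tag{9}$$

Under (Q), the left side is at most $\lambda^2=o(L)$.

Under (R), cut the line into $N$ cells of equal probability. Apply Bernstein's inequality to each of the at most $N^2$ unions of consecutive cells. Any interval lies between two such unions that differ by at most two cells. With probability at least $1-2/N$, the left side of (9) is therefore at most $C(\lambda\sqrt{m(I)\ln N}+\lambda^2\ln N)$ for all $I$. Since $2\sqrt{m(I)}\le L+m(I)/L$, this gives (9). From now on we assume (9), and the argument is deterministic.

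Suppose that $|\phi(\alpha)|+|\phi'(\alpha)|\le Me^{-|\alpha-w|}$. Integrate by parts, and apply (9) to the interval between $w$ and $\alpha$. For large $L$ this gives

$$\Big|\int\phi\,d\mu-\int\phi\,m\,d\alpha\Big|\le CM\epsilon_L\big(L+m(w)/L\big). \tag{10}$$

### A.3 Two lemmas on friction with memory

Let $R(y)=D^{-1}\int F(z)F(z+y)\,dz$. This function is even, $R(0)=1$, and it decays exponentially with all its derivatives. Every finite signed measure $\nu$ satisfies

$$\iint R(w-s)\,d\nu(w)\,d\nu(s)=D^{-1}\|F*\nu\|_2^2\ge0. \tag{11}$$

For $0\le\gamma<\frac14$, put

$$V(\tau)=\ln\tau-\tau+\tfrac12\gamma\tau^2,\qquad \tau_\pm=\frac{2}{1\mp\sqrt{1-4\gamma}},$$

with $\tau_+=\infty$ when $\gamma=0$. Then $\tau_-<2<\tau_+$. The derivative $V'(\tau)=1/\tau-1+\gamma\tau$ is positive on $(0,\tau_-)$ and negative on $(\tau_-,\tau_+)$. For $\gamma\le\frac15$, direct evaluation gives $\tau_+>3.6$ and $V(\frac72)<-1.02$.

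**Lemma 4 (Starting).** *Let $0\le\gamma\le\frac15$. Let $\tau$ be positive and continuous on $[0,W]$, with*

$$\frac1{\tau(w)}=1+\gamma\int_0^wR'(w-s)\,\tau(s)\,ds. \tag{12}$$

*Then $\tau(W)\ne\frac72$.*

*Proof.* The equation shows that $\tau$ is $C^1$ and that $\tau(0)=1$. Integration by parts gives

$$V'(\tau(w))=\gamma\Big[R(w)+\int_0^wR(w-s)\,\tau'(s)\,ds\Big].$$

Multiply by $\tau'(w)$ and integrate over $[0,W]$. With $\nu=\delta_0+\tau'\mathbf 1_{[0,W]}\,ds$, equation (11) gives

$$V(\tau(W))-V(1)=\tfrac\gamma2\big(D^{-1}\|F*\nu\|_2^2-1\big)\ge-\tfrac\gamma2 .$$

Since $V(1)=\frac\gamma2-1$, we obtain $V(\tau(W))\ge-1>V(\frac72)$. ∎

**Lemma 5 (Rigidity).** *Let $0\le\gamma<\frac14$. Let $\tau$ be continuous on $(-\infty,0]$, with $0<\inf\tau\le\sup\tau<\tau_+$ and*

$$\frac1{\tau(w)}=1+\gamma\int_{-\infty}^wR'(w-s)\,\tau(s)\,ds. \tag{13}$$

*Then $\tau\equiv\tau_-$.*

*Proof.* The case $\gamma=0$ is immediate, so let $\gamma>0$. Repeated differentiation of (13) shows that $\tau$ is smooth with bounded derivatives. Integration by parts gives $V'(\tau(w))=\gamma\int_{-\infty}^wR(w-s)\tau'(s)\,ds$. Multiplying by $\tau'$ and using (11), we find for $a<W\le0$ that

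$$V(\tau(W))-V(\tau(a))=\frac{\gamma}{2D}\big\|F*(\tau'\mathbf 1_{[a,W]})\big\|_2^2+\gamma\int_a^W\!\!\int_{-\infty}^aR(w-s)\,\tau'(w)\,\tau'(s)\,ds\,dw. \tag{14}$$

The left side and the double integral are bounded uniformly in $a$ and $W$. By Fatou's lemma, $g=F*(\tau'\mathbf 1_{(-\infty,0]})$ lies in $L^2$. It is also Lipschitz, so $g(y)\to0$ as $y\to-\infty$.

Choose $a_n\to-\infty$ such that $\tau(a_n+\cdot)$ converges locally uniformly, with all derivatives, to a function $\zeta$. Then $\zeta$ solves (13) on $\mathbb R$, has bounded derivatives, and satisfies $F*\zeta'=0$.

We show that $\zeta$ is constant. The identity

$$\partial_z^2(pq)^j=j^2(pq)^j-2j(2j+1)(pq)^{j+1}$$

implies that $U=\mathcal P(\partial)\sigma'$ for a nonzero polynomial $\mathcal P$. Hence $\sigma'*(\mathcal P(\partial)\zeta'')=0$.

Wiener's theorem states that if $\phi\in L^1$ has a nowhere vanishing Fourier transform, $\psi\in L^\infty$ and $\phi*\psi=0$, then $\psi=0$ (Rudin, 1991, Chapter 9). The transform of $\sigma'$ is $\pi\omega/\sinh\pi\omega$, so $\mathcal P(\partial)\zeta''=0$.

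Being bounded on $\mathbb R$, $\zeta$ is then a finite sum of terms $c_\omega e^{i\omega w}$ with real $\omega$. By (13), so is $1/\zeta$. Both functions are real, so their frequency sets are symmetric about zero. The sum of their two largest frequencies occurs in their product, which is 1. Both largest frequencies are therefore zero, and $\zeta$ is constant.

By (13), this constant is a zero of $V'$. It lies below $\tau_+$, so $\zeta\equiv\tau_-$.

Finally, put $a=a_n$ in (14) with $W$ fixed. The double integral tends to zero by dominated convergence, because $\zeta'=0$. Hence $V(\tau(W))\ge V(\tau_-)$. Since $\tau_-$ is the unique maximizer of $V$ on $(0,\tau_+)$, we conclude that $\tau(W)=\tau_-$. ∎

### A.4 Proof of Proposition 2

**Scales.** On $[0,\alpha_1]$ we have $P\asymp m/L$ and $P^2\ge4Dm$. It follows that

$$m\ge cL^2,\qquad P\ge cL,\qquad |P'|\le CP/L.$$

Since $m$ decreases, $P(w)\le CP(s)$ for $s\le w$. The function $\gamma(w)=Dm(w)/P(w)^2=1/\Theta(w/L)$ satisfies $\gamma\le1/(4+\delta)$ and $|\gamma'|\le C/L$.

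Expanding $m$ to second order and using $\int F=0$ gives

$$\int F(w-\alpha)\,m(\alpha)\,d\alpha=P(w)+O(m(w)/L^2)=P(w)\big(1+O(1/L)\big). \tag{15}$$

The error in (10) is $O(M\epsilon_LP(w))$. In particular, initially $h=P(0)(1+o(1))$.

**A stopped trajectory.** While $h>0$, use $w$ as the time variable and define the slowness $\tau(w)=P(w)/h$. Let $B(w)=\frac72$ for $w<\sqrt L$, and $B(w)=2$ for $w\ge\sqrt L$.

Stop at the first position $w_L$ at which either $w=\alpha_1$ or $\tau(w)\ge B(w)$. Up to this position $\tau\le\frac72$, so $h\ge cL$ and the stop occurs in finite time.

On $[0,w_L]$ we have $\partial_wz=1+F(z)\tau/P\ge\frac12$ for large $L$. Changing variables from time to $z$ in (4) gives

$$\sup_\alpha\big(|\xi|+|\ln J|\big)\le C/P(w)=O(1/L). \tag{16}$$

It remains to show that $w_L=\alpha_1$.

**The memory equation.** At position $w$,

$$P(w)\,\xi(\alpha)=\int_0^wF(z(\alpha,s))\,\tau(s)\,\frac{P(w)}{P(s)}\,ds,$$

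where $z(\alpha,s)$ now denotes the logit when the shift equals $s$. By (16), $F(z(\alpha,s))=F(s-\alpha)+O(e^{-|s-\alpha|}/L)$. The ratio $P(w)/P(s)$ is bounded and equals $1+O((w-s)/L)$. Therefore

$$P(w)\,\xi(\alpha)=\int_0^wF(s-\alpha)\,\tau(s)\,ds+O\Big(\frac{1+|w-\alpha|}{L}\Big).$$

By (10) and (16), $h=\int F(z)\,m\,d\alpha+O(\epsilon_LP)$. Expand

$$F(z)=F(w-\alpha)+F'(w-\alpha)\,\xi+O\big(e^{-|w-\alpha|}\xi^2\big).$$

The first term is evaluated in (15). The last contributes $O(m/P^2)=O(1)$, which is $O(P/L)$. Since $\int F'(w-\alpha)F(s-\alpha)\,d\alpha=DR'(w-s)$, the middle term contributes

$$\frac{Dm(w)}{P(w)}\Big[\int_0^wR'(w-s)\,\tau(s)\,ds+O(1/L)\Big].$$

Dividing by $P(w)$, we obtain, uniformly on $[0,w_L]$,

$$\frac1{\tau(w)}=1+\gamma(w)\int_0^wR'(w-s)\,\tau(s)\,ds+o(1). \tag{17}$$

**Compactness.** Apart from the $o(1)$ term, the right side of (17) is bounded and Lipschitz in $w$, uniformly in $L$. Also $1/\tau\ge\frac27$. By the Arzelà–Ascoli theorem, translates of $\tau$ have locally uniformly convergent subsequences, with limits bounded away from zero.

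Suppose that $\tau(w_L)\ge B(w_L)$ along a subsequence. Passing to a further subsequence, we may assume that $\gamma(w_L)\to\gamma<\frac14$ and that one of three cases holds.

1. *$w_L\to W<\infty$.* Then $\gamma\le\frac15$, and the limit solves (12) with $\tau(W)=\frac72$. This contradicts Lemma 4.
2. *$w_L\to\infty$ and $w_L\le\sqrt L+O(1)$.* Again $\gamma\le\frac15$. The limit of $\tau(w_L+\cdot)$ solves (13), is at most $\frac72<\tau_+$, and is at least 2 at the origin. This contradicts Lemma 5, because $\tau_-<2$.
3. *$w_L-\sqrt L\to\infty$.* The limit of $\tau(w_L+\cdot)$ solves (13), is at most $2<\tau_+$, and equals 2 at the origin. This also contradicts Lemma 5.

Hence $w_L=\alpha_1$ for large $L$, and (16) completes the proof. ∎

### A.5 Proof of Proposition 3

Restart the clock at $t_1$, keeping the accumulated values of $\xi$ and $J$. Let $\mathcal W$ be the interval between the midpoints of $I_-$ and $I_+$. We have $m\asymp L^2$ on the convex hull of $I_-\cup I_+$.

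Fix a horizon $T\ge1$ that does not depend on $L$. Constants without the subscript $T$ do not depend on it, and $o(\cdot)$ refers to $L\to\infty$ with $T$ fixed.

On $[0,T]$, both $|\xi|$ and $|\ln J|$ are at most $1+CT$. Hence $U(z)$, $|F(z)|$ and $|F'(z)|$ are at most $C_Te^{-|w-\alpha|}$. Put

$$\mathcal E=\int U(z)\,d\alpha,\qquad \mathcal D=\int F(z)^2\,d\alpha .$$

As long as $t\le T$ and $w\in\mathcal W$, (10) gives

$$E=m(w)\,\mathcal E+o(L^2),\qquad \int F(z)^2\,d\mu=m(w)\,\mathcal D+o(L^2). \tag{18}$$

In particular, $E(0)\le CL^2$.

**Step 1: the shift stays in $\mathcal W$ up to time $T$.** Suppose it first reaches an endpoint at a time $t_2\le T$. Define the exposure

$$\chi(y)=\int_0^{t_2}e^{-|w(t)-y|}\,dt,$$

and call $y$ *fresh* if $\chi(y)\le L^{-1/2}$. Since $\int\chi\,dy\le2T$, the points that are not fresh have measure at most $2T\sqrt L$.

For $t\le t_2$ and any $y$, we have $|\xi(\alpha,t)|\le o(1)+C_Te^{|\alpha-y|}\chi(y)$. If $w(t)=y$ is fresh, then $\xi=o(1)$ uniformly on $|\alpha-y|\le\frac14\ln L$. The remaining $\alpha$ contribute $o(1)$ to $\mathcal E$ and $\mathcal D$. At all such times, uniformly,

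$$\mathcal E=A+o(1),\qquad \mathcal D=D+o(1).$$

Suppose the exit is on the right. Choose fresh points $y_1<y_2$ in $I_+\cap\mathcal W$ with $y_2-y_1\ge\delta L/4$. Let $s_1<s_2$ be their first passage times. By (18),

$$E(s_1)-E(s_2)=A\big(m(y_1)-m(y_2)\big)+o(L^2)=\int_{y_1}^{y_2}P\,dy+o(L^2).$$

Between these times, $w$ visits every point of $[y_1,y_2]$. Integrate (7), keeping only the times at which $w$ is a fresh point of this interval. This gives

$$E(s_1)-E(s_2)\ge2\int_{y_1}^{y_2}\sqrt{Dm}\,dy-o(L^2).$$

The two estimates contradict $P\le(2-\delta)\sqrt{Dm}$, because $\int_{y_1}^{y_2}\sqrt{Dm}\,dy\ge cL^2$. An exit on the left is excluded in the same way, with $-P$ in place of $P$.

**Step 2: by a fixed time, almost all the energy is spent.** We show that for every $\kappa>0$ there is a $T$ such that $E(T)\le\kappa L^2$ for all large $L$.

By (7), (18) and Step 1, $\int_0^T\mathcal D\,dt\le C$ for large $L$. Let $\tilde\xi=\xi(\cdot,t)-\xi(\cdot,0)$. The Cauchy–Schwarz inequality gives $\int\tilde\xi^2\,d\alpha\le CT$. With $\ell=T^{1/3}$, the set

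$$S_t=\{\alpha:|\alpha-w|\le\ell\}\cup\{\alpha:|\tilde\xi|\ge\ell/2\}$$

therefore has measure at most $C\ell$. Outside it, $|z|\ge|\alpha-w|/2-1$. It follows that $\int|F(z)|\,d\alpha\le C\sqrt{\ell\mathcal D}+Ce^{-\ell/2}$, and hence

$$\int_0^T\!\!\int|F(z)|\,d\alpha\,dt\le CT^{2/3}. \tag{19}$$

By (1), this controls the energy away from $z=0$. We must also exclude an accumulation of problems near $z=0$, where $F$ vanishes and $U$ does not.

Take $\epsilon$ so small that $F'\ge F'(0)/2$ on $[-\epsilon,\epsilon]$, and put $\tilde J=J(\cdot,t)/J(\cdot,0)$. At any time, $\int_{\{|z|\le\epsilon\}}J\,d\alpha=2\epsilon$. Since $J(\cdot,0)\ge\frac12$, the margins with $|z|\le\epsilon$ and $\tilde J\ge1$ have measure at most $4\epsilon$.

For a single margin, consider $H=\max(0,-\ln\tilde J)$. It starts at zero and is nonnegative. While $|z|\le\epsilon$ and $\tilde J<1$, it decreases at rate at least $F'(0)/2$. At almost all other times $\dot H\le C_\epsilon|F(z)|$, by (1). The total time that this margin spends with $|z|\le\epsilon$ and $\tilde J<1$ is thus at most $C_\epsilon\int_0^T|F(z)|\,dt$.

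Combining these bounds with (1) and (19) gives

$$\int_0^T\mathcal E\,dt\le C\epsilon T+C_\epsilon T^{2/3}.$$

Since $E$ is nonincreasing, (18) yields $E(T)\le L^2\big(C\epsilon+C_\epsilon T^{-1/3}+o(1)\big)$. Choose first $\epsilon$ small and then $T$ large.

**Step 3: the remaining energy never suffices.** Let $\alpha_+$ be the midpoint of $I_+\setminus\mathcal W$, and let $I=[\alpha_+,\alpha_++1]$. By (9), $\mu(I)\ge cL^2$. Choose $T$ in Step 2 so that

$$E(T)<U(z_0+2)\,\mu(I)$$

for all large $L$.

Up to time $T$, the shift stays at distance at least $\delta L/4$ from $I$. Hence $z(\alpha_+,t)<-z_0$ for $t\le T$, and $J\le2$ on $I$ at time $T$.

Suppose that $z(\alpha_+,t)$ first equals $-z_0$ at some time $t>T$. Until then, all margins in $I$ have logits at most $-z_0$, where $F'<0$. So $J\le2$ still holds on $I$, and at time $t$ these logits lie in $[-z_0-2,-z_0]$. This gives

$$E(t)\ge U(z_0+2)\,\mu(I)>E(T),$$

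contradicting (7). Therefore $b(t)<\alpha_+$ at all times. The symmetric argument in $I_-$ gives the lower bound. ∎

### A.6 Proof of Theorem 1

**(a)** Apply Proposition 3 with $t_1=0$, $\alpha_1=0$, $I_-=[-\delta L,0]$ and $I_+=[0,\delta L]$. Since $\Theta(0)<4$, its hypotheses hold for every sufficiently small $\delta\le\varepsilon$.

**(b)** Continuity gives $y^\star>0$. If $y^{\star\star}$ were infinite, then $(\sqrt f)'\le-c$ would hold on $[0,\infty)$, which is impossible for a positive function.

We may assume $\varepsilon<y^\star$. On $[0,y^\star-\varepsilon/2]$ we have $\Theta>4$, and hence $f'<0$. By compactness, Proposition 2 applies with $\alpha_1=L(y^\star-\varepsilon/2)$.

Now apply Proposition 3 with a sufficiently small $\delta$. Take $I_-=[\alpha_1-\delta L,\alpha_1]$, on which $P>0$. Take $I_+$ inside $L\cdot(y^{\star\star},y^{\star\star}+\varepsilon)$, around a point at which $\Theta<4$. This gives the stated bounds.

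**(c)** Let $y_L>0$ solve $xf(y_L)=4D/A^2$. Then $y_L\to\infty$. Since $f'/f\to-1$, we have, locally uniformly in $s$,

$$\Theta(y_L+s)\to4e^{-s},\qquad L^{-3}\,m\big([L(y_L+s),\infty)\big)\to\frac{4D}{A^2}\,e^{-s}. \tag{20}$$

Fix $s>0$, and choose $Y$ such that $(f'/f)^2\ge e^{-s/2}$ on $[Y,\infty)$. On $[0,Y]$, $\Theta\to\infty$ uniformly. On $[Y,y_L-s]$, monotonicity of $f$ gives $\Theta\ge4e^{s/2}-o(1)$. Moreover, $-f'/f$ is bounded below by a positive constant on $[0,\infty)$. Proposition 2 therefore applies with $\alpha_1=L(y_L-s)$, and $m(\alpha_1)\asymp L^2$.

Apply Proposition 3 with a small $\delta\le s$, taking $I_-=[\alpha_1-\delta L,\alpha_1]$ and $I_+=L\cdot[y_L+s,\,y_L+s+\delta]$. It gives $|b(t)/L-y_L|\le2s$ for all $t\ge t_1$.

Finally, $\lambda^2n(t)=\mu((b(t),\infty))$. By (9) and (20), uniformly for $t\ge t_1$,

$$\frac{4D}{A^2}\,e^{-2s}-o(1)\le\frac{\lambda^2n(t)}{L^3}\le\frac{4D}{A^2}\,e^{2s}+o(1).$$

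Taking $s$ small completes the proof. ∎
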